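# THE SHARP MASS EXPONENT FOR STRONG CONVEXITY IN SEMI-DISCRETE OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Step sizes for stochastic gradient descent (SGD) in semi-discrete optimal transport depend on the smallest positive eigenvalue of the dual Hessian. For a density bounded above and away from zero on a convex domain, this eigenvalue is at least linear in the smallest cell mass. For Hölder densities that may vanish and satisfy only an $L^1$ Poincaré inequality, the bound of Kitagawa, Mérigot and Thibert is cubic. We determine the exact exponent for quadratic cost on a compact convex domain in dimension $d\ge2$, with constants uniform over finite target sets in a fixed ball. For $\alpha$-Hölder densities satisfying the $L^1$ Poincaré inequality, it is $(3+\alpha)/(2+\alpha)$. If the inequality controls the $L^{N/(N-1)}$ norm, where $N\ge d$, the exact exponent is
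$$1+\frac1{2+\alpha}\Big(1-\frac{2+2\alpha}{N-d+1}\Big)_+ .$$
The linear bound and the transport variance inequality hold throughout this class exactly when $N\le d+1+2\alpha$. Each exponent is attained by one fixed density with equal target masses. The same exponent is optimal for restricted strong convexity on bounded sets of potentials, including potentials with empty cells.

## 1 INTRODUCTION

Semi-discrete optimal transport divides a continuous source among $k$ target sites with prescribed masses. The division is found by minimizing a convex energy with one variable per site. The Hessian $L$ of this energy is a graph Laplacian, and its spectral gap $\lambda_2$ enters the guarantees for both Newton's method and SGD.

Two very different bounds relate this gap to the smallest cell mass $p_{\min}$. Kitagawa, Mérigot and Thibert (2019, Theorem 5.1), abbreviated KMT, prove a bound of order $p_{\min}^3$. Anonymous (2026) obtains order $p_{\min}$ and builds an SGD schedule on it. The linear bound, however, needs a density bounded away from zero on a convex set, whereas KMT allow any Hölder density satisfying a Poincaré inequality. We determine how much of the improvement survives under the weaker hypothesis.

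**Geometric background.** The linear bound comes from the transport variance inequality of Letrouit & Mérigot (2026), who also extend that inequality to John domains. For general sources satisfying a $(q,1)$-Poincaré inequality, Bansil & Kitagawa (2022, Theorem 4.3) obtain a gap of order $p_{\min}^{1/q}k^{-4}$. With equal masses and $q=1$, the two general estimates thus give $k^{-5}$ and $k^{-3}$, and KMT's constant also deteriorates as sites approach each other. We show that the worst-case order is $k^{-4/3}$ for Lipschitz densities and $k^{-3/2}$ for bounded upper semicontinuous densities.

**Stochastic optimization.** Genans et al. (2025, Lemma 4.2) prove restricted strong convexity (RSC) under a Poincaré inequality, without a quantitative constant. Anonymous (2026, Theorem 4.5) gives a constant linear in the smallest target mass, using the lower bound on the density a second time to treat empty cells. Our estimate covers empty cells and vanishing densities together.

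The proof rests on one geometric observation. An interface has small weight in $L$ when the slope of the transport potential jumps sharply across it. A thin part of the source can cross one such crease many times, and each crossing adds resistance. Convexity limits the total size of the creases, and the lower bound on cell masses limits the number of crossings. Balancing these restrictions gives the exponent.

**Contributions.** For quadratic cost, $d\ge2$, bounded targets, and an $\alpha$-Hölder source on a compact convex domain satisfying an $(N/(N-1),1)$-Poincaré inequality, we prove the following. The number $\theta$ is defined in (1).

- **An eigenvalue bound.** We show $\lambda_2\ge c\,p_{\min}^{1+\theta}$, with $c$ independent of the number and separation of the sites (Theorem 3.1). Under the $L^1$ Poincaré inequality, the bound extends to twisted $C^2$ costs (Proposition 4.3).
- **A bound covering empty cells.** RSC holds with the same exponent on bounded sets of potentials (Theorem 3.2).
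- **Matching examples.** Neither exponent can be lowered, for any $d,\alpha,N$, even with equal masses (Theorem 3.3).
- **A threshold for the variance inequality.** It holds for every such source when $N\le d+1+2\alpha$, and fails for some source whenever $N$ is larger (Corollary 3.4).

Section 2 fixes the setting and Section 3 states the results. Section 4 derives the lower bounds, and Section 5 constructs the examples. The longer proofs and further attribution are in the appendices.

## 2 Semi-discrete transport with a vanishing density

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior, and let $\mu=f\,dx$ be a probability measure on $\Omega$. The $k\ge2$ sites $y_i$ are distinct and satisfy $\|y_i\|\le R_Y$. Their masses $\nu_i$ sum to one, and $\nu_{\min}=\min_i\nu_i>0$.

**Assumption 2.1.** Fix $\alpha\in[0,1]$ and $N\in[d,\infty]$. Put $q=N/(N-1)$, with $q=1$ when $N=\infty$.

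(S1) The density is upper semicontinuous, and $|f(x)-f(x')|\le L_f\|x-x'\|^\alpha$ on $\Omega$. For $\alpha=0$ this inequality only requires boundedness.

(S2) Every $g\in C^1(\Omega)$ satisfies $\|g-\int g\,d\mu\|_{L^q(\mu)}\le C_P\int\|\nabla g\|\,d\mu$.

Condition (S2) weakens as $N$ increases. KMT's source assumptions correspond to $\alpha>0$ and $N=\infty$. Define
$$\tau=\frac{1+\alpha}{N-d+1},\qquad \theta=\frac{(1-2\tau)_+}{2+\alpha},\qquad N_c=d+1+2\alpha. \tag{1}$$
Thus $\theta=0$ exactly when $N\le N_c$, and $\theta=1/(2+\alpha)$ when $N=\infty$. Throughout, $c$ and $C$ are positive constants depending only on $d,\alpha,N,\Omega,L_f,C_P,R_Y$.

**Energy and cells.** For $h\in\mathbb R^k$, set
$$\phi_h(x)=\max_i\{\langle x,y_i\rangle+h_i\},\qquad E(h)=\int\phi_h\,d\mu-\langle\nu,h\rangle .$$
The Laguerre cell $W_i(h)$ is the closed convex subset of $\Omega$ on which index $i$ attains the maximum. Its mass is $p_i(h)$, and $\nabla E=p-\nu$. For an index set $S$, write $W_S=\bigcup_{i\in S}W_i$ and $p(S)=\sum_{i\in S}p_i$.

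The energy has a minimizer $h^*$ on $H_0=\mathbf 1^\perp$, and $p(h^*)=\nu$ (Aurenhammer et al., 1998). All optimal cells are nonempty, so
$$\operatorname{osc}(h^*):=\max_ih_i^*-\min_ih_i^*\le R_0:=2R_Y\max_{x\in\Omega}\|x\|.$$

**The Laguerre Laplacian.** Put $F_{ij}=W_i\cap W_j$ when both cells have nonempty interior, and $F_{ij}=\varnothing$ otherwise. Integrals over these faces use $\mathcal H^{d-1}$. Define the symmetric matrix $L(h)$ by
$$Q_h(v)=v^\top L(h)v=\sum_{i<j}w_{ij}(v_i-v_j)^2,\qquad w_{ij}=\frac1{\|y_i-y_j\|}\int_{F_{ij}}f .$$
For $\alpha>0$ and positive cell masses, this is the Hessian of $E$ (KMT, Theorem 1.3). The following identity, proved in Appendix A.1, needs neither restriction.

**Lemma 2.2** (Integration along a segment). *For all $h,u\in\mathbb R^k$,*
$$\langle p(h+u)-p(h),u\rangle=\int_0^1Q_{h+su}(u)\,ds .$$

**A planar picture.** Take a ribbon of length $\rho$ and width $r$, carrying density of order $r^\alpha$. Let it cross a straight crease of $\phi_h$ every $r$ units. Cells of mass $r^{2+\alpha}$ then form a path containing $\rho/r$ edges of weight about $r^{1+\alpha}$. Such a path has an eigenvalue of order $r^{3+\alpha}/\rho^2$. Condition (S2) permits $\rho\approx r^\tau$, which suggests (1). Section 5 makes this calculation rigorous.

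## 3 Sharp curvature bounds and convergence

### 3.1 The exponent and its optimality

**Theorem 3.1** (Eigenvalue bound). *Under Assumption 2.1, at every $h$ with $p_{\min}=\min_ip_i(h)>0$,*
$$L(h)\succeq c\,p_{\min}^{\theta}\{\operatorname{diag}(p(h))-p(h)p(h)^\top\},\qquad \lambda_2(L(h))\ge c\,p_{\min}^{1+\theta}.$$

**Theorem 3.2** (Restricted strong convexity). *Under Assumption 2.1, every $h\in H_0$ satisfies*
$$\langle\nabla E(h),h-h^*\rangle\ge\frac{\nu_{\min}}{C\nu_{\min}^{-\theta}+4\operatorname{osc}(h-h^*)}\,\|h-h^*\|^2 .$$
*In particular, $h^*$ is unique.*

**Theorem 3.3** (Optimality). *For every $d\ge2$, $\alpha\in[0,1]$ and $N\in[d,\infty]$, there is a density on a box that satisfies Assumption 2.1 and has the following property. For every sufficiently large power of two $k$, there are $k$ distinct sites of norm at most $3$ and a unit vector $v\in H_0$ such that, with $\nu_i=1/k$,*
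$$Q_h(v)\le Ck^{-1-\theta}\quad\text{for all $h$ in a neighborhood of }h^*. \tag{2}$$

By (2), $\lambda_2(L(h^*))\le Ck^{-1-\theta}$. By Lemma 2.2, any constant $a$ for which $\langle\nabla E(h),h-h^*\rangle\ge a\|h-h^*\|^2$ near $h^*$ obeys the same upper bound.

**Corollary 3.4** (Threshold for the variance inequality). *If Assumption 2.1 holds with $N\le d+1+2\alpha$, then*
$$\operatorname{Var}_\mu(\phi_g-\phi_h)\le C\langle g-h,p(g)-p(h)\rangle\qquad(g,h\in\mathbb R^k). \tag{3}$$
*For every larger $N$, there is a source satisfying Assumption 2.1 for which no constant makes (3) valid for all finite sets of sites in the ball of radius $3$.*

The positive statement reaches beyond John domains. For example, the uniform measure on the planar cusp $\{0\le x_1\le1,\ |x_2|\le x_1^2\}$ satisfies (S2) with $N=3$ (Maz'ya, 2011), so it satisfies (3).

### 3.2 Consequence for SGD

Algorithm 1 of Anonymous (2026) starts at $h_0\in H_0$ and estimates $p(h_t)$ from $B$ fresh samples. It takes a gradient step of size $2/(at+4\beta)$, clips the coordinates to $[-M,M]$, and centers them. Here $M\ge\max\{R_0,\|h_0\|_\infty\}$. The output $\bar h_T$ averages $h_0,\dots,h_{T-1}$ with weights $t+4\beta/a-1$. Theorem 3.3 of that paper states that, if $E$ is $\beta$-smooth and satisfies RSC with constant $a\le\beta$ on $\{h\in H_0:\operatorname{osc}(h)\le2M\}$, then
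$$\mathbb E[E(\bar h_T)-E(h^*)]=O\Big(\frac{\beta^2\|h_0-h^*\|^2}{aT^2}+\frac1{aBT}\Big). \tag{4}$$

**Corollary 3.5** (SGD with a vanishing density). *Under Assumption 2.1, (4) holds for any $\beta\ge\sup_h\lambda_{\max}(L(h))$ and $a=\min\{\beta,\ \nu_{\min}/(C\nu_{\min}^{-\theta}+12M)\}$.*

*Proof.* The supremum is finite because $f$ is bounded and the sites are distinct. Lemma 2.2 and convexity give $\beta$-smoothness. On the stated region $\operatorname{osc}(h-h^*)\le3M$, so Theorem 3.2 applies. □

## 4 Estimates on the Laguerre graph

### 4.1 Energy between two levels

The main estimate bounds the energy needed to pass from $1$ to $0$ across a set of cells. Fix $K=128$.

**Proposition 4.1** (Capacity bound). *Suppose Assumption 2.1 holds. Let $h\in\mathbb R^k$, $u\in[0,1]^k$ and $0<\varepsilon\le1$. Put $S=\{i:u_i=1\}$, $S'=\{i:u_i>0\}$ and $m=p(S)$. If*
$$p(S')\le\min\{1/2,Km\},\qquad \varepsilon|S'|\le Km,$$
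*then $Q_h(u)\ge c\,\varepsilon^\theta m$.*

*Proof outline.* We select disjoint balls in which every level set of $u$ has large weighted perimeter. In large balls, integration by parts controls the slope jumps of $\phi_h$. In small balls, convexity of the cells bounds the total resistance in terms of $|S'|$. The two estimates meet at radius $\varepsilon^{\tau/(2+\alpha)}$. Appendices A.2 and A.3 give the complete proof.

### 4.2 From capacity to eigenvalues

Write $\|v\|_\omega^2=\sum_i\omega_iv_i^2$. The auxiliary weights in the next statement allow the current cells to be empty.

**Proposition 4.2** (A two-weight inequality). *Suppose Assumption 2.1 holds. Let $h,v\in\mathbb R^k$, let $v_0$ be a median of $v$ under $p=p(h)$, and let $\omega\in(0,1]^k$ have smallest entry $\varepsilon$. Then*
$$\|v-v_0\mathbf 1\|_p^2\le C\varepsilon^{-\theta}Q_h(v)+\tfrac14\|v-v_0\mathbf 1\|_\omega^2. \tag{5}$$

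*Proof.* Let $z=(v-v_0\mathbf 1)_+$, whose support has $p$-mass at most $1/2$. For $l\in\mathbb Z$, put $u^l=\min\{1,(2^{-l}z-1)_+\}$. Its associated sets are $S_l=\{z\ge2^{l+1}\}$ and $S_l'=\{z>2^l\}$. Proposition 4.1 applies whenever $(p+\omega)(S_l')\le Kp(S_l)$. Whether or not this condition holds, we therefore have
$$p(S_l)\le C\varepsilon^{-\theta}Q_h(u^l)+K^{-1}(p+\omega)(S_l').$$
Multiply by $4^l$ and sum. The identity $\sum_l2^l|u_i^l-u_j^l|=|z_i-z_j|$ gives $\sum_l4^lQ_h(u^l)\le Q_h(z)$. Moreover,
$$\sum_{l:\,i\in S_l}4^l\ge z_i^2/16,\qquad \sum_{l:\,i\in S_l'}4^l\le4z_i^2/3.$$
Hence $\|z\|_p^2\le C\varepsilon^{-\theta}Q_h(z)+\frac16(\|z\|_p^2+\|z\|_\omega^2)$. Absorb the $p$ term and repeat for the negative part. The energies of the two parts sum to at most $Q_h(v)$. □

*Proof of Theorem 3.1.* Take $\omega=p$ in (5). This gives $\operatorname{Var}_p(v)\le Cp_{\min}^{-\theta}Q_h(v)$. For $v\in H_0$, also $\operatorname{Var}_p(v)\ge p_{\min}\|v\|^2$. □

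### 4.3 Segments containing empty cells

Along a segment $h_s=h_0+su$, let $U_s(x)=u_i$ for $x\in W_i(h_s)$. Almost everywhere, $U_s(x)$ is the derivative of the convex function $s\mapsto\phi_{h_s}(x)$. It is therefore nondecreasing in $s$.

*Proof of Theorem 3.2.* Take $h_s=h^*+su$ with $u=h-h^*$, and put
$$G=\langle\nabla E(h),u\rangle=\int(U_1-U_0)\,d\mu.$$
Monotonicity gives $\int(U_s-U_0)^2d\mu\le\operatorname{osc}(u)G$. If $m_s$ is a median of $u$ under $p(h_s)$, it follows that
$$\|u-m_s\mathbf 1\|_\nu^2\le2\|u-m_s\mathbf 1\|_{p(h_s)}^2+2\operatorname{osc}(u)G.$$
Apply (5) with $\omega=\nu$ and absorb the resulting term $\frac12\|u-m_s\mathbf 1\|_\nu^2$. Since $u\in H_0$,
$$\nu_{\min}\|u\|^2\le\|u-m_s\mathbf 1\|_\nu^2\le C\nu_{\min}^{-\theta}Q_{h_s}(u)+4\operatorname{osc}(u)G.$$
Integrate over $s\in[0,1]$ and use Lemma 2.2. □

*Proof of Corollary 3.4.* If $\theta=0$, letting $\omega\to0$ in (5) gives $\operatorname{Var}_{p(h)}(v)\le CQ_h(v)$ for every $h$. Put $u=g-h$. Since $\phi_g-\phi_h=\int_0^1U_s\,ds$, convexity of the variance gives
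$$\operatorname{Var}_\mu(\phi_g-\phi_h)\le\int_0^1\operatorname{Var}_{p(h+su)}(u)\,ds\le C\int_0^1Q_{h+su}(u)\,ds .$$
Lemma 2.2 yields (3).

If $\theta>0$, use the example in Theorem 3.3, with $h=h^*$ and $g=h^*+tv$. As $t\downarrow0$, dominated convergence gives $t^{-2}\operatorname{Var}_\mu(\phi_g-\phi_h)\to\operatorname{Var}_\nu(v)=1/k$. The pairing in (3) is at most $Ct^2k^{-1-\theta}$ by (2). Any constant in (3) must thus be at least $ck^\theta$. □

**Other costs.** For $N=\infty$, the proof of Theorem 3.1 does not use convexity of the cells. Appendix A.5 records the resulting extension.

**Proposition 4.3** (Twisted costs). *Let $\Omega$ be the closure of a bounded Lipschitz domain, and assume (S1) and (S2) with $N=\infty$. Let $c_1,\dots,c_k$ be $C^2$ near $\Omega$, with $\|c_i\|_{C^2(\Omega)}\le R_Y$ and $\nabla c_i\ne\nabla c_j$ on $\Omega$ for $i\ne j$. Define cells by maximizing $h_i-c_i(x)$, and set $w_{ij}=\int_{W_i\cap W_j}f/\|\nabla c_i-\nabla c_j\|$. Then $\lambda_2(L(h))\ge c\,p_{\min}^{(3+\alpha)/(2+\alpha)}$.*

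## 5 Sources attaining the exponent

This section proves Theorem 3.3. If $N\le N_c$, take the uniform source on $[0,1]^d$, which satisfies (S2) for all $N\ge d$, and the sites $y_i=(i/k)e_1$. Near $h^*$, the graph is a path with edge weights $k$. Its gap is $2k(1-\cos(\pi/k))\le\pi^2/k$.

From now on $N>N_c$, so $0\le\tau<1/2$.

### 5.1 The density

Let $\Omega=[-2,2]\times[0,1]^{d-1}$. For every power of two $k\ge k_0$, with $k_0$ large, set
$$r=r_k=k^{-1/(2+\alpha)},\qquad \rho=nr\in[r^\tau/2,r^\tau],$$
where $n=n_k$ is an even integer. Choose disjoint intervals $I_k\subset(0,1)$ of length $20r_k$, accumulating only at $0$. A height $t_k$ within $r_k$ of the midpoint of $I_k$ will be fixed below.

In the coordinates $\xi=x_1/r$ and $\zeta=(x_2-t_k)/r$, define
$$z(\xi)=\begin{cases}2\cos\pi\xi,&0\le\xi\le n,\\2,&\text{otherwise},\end{cases}\qquad \psi_k=\min\{1-|\zeta-z(\xi)|,\ \xi+n,\ n+b-\xi\},$$
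where $b\in[1,2]$. The $k$th ribbon is $Z_k=\{x\in\Omega:\psi_k\ge0\}$. It lies in $|\zeta|\le3$. With the convention $0^0=1$, put
$$f_0=(-x_1)^\alpha\mathbf 1_{\{x_1\le0\}},\qquad f_k=(1+\alpha)(r\psi_k)^\alpha\mathbf 1_{Z_k},\qquad f=c_0f_0+\sum_kf_k. \tag{6}$$
For large $k_0$, the ribbons have total mass at most $1/2$. Choose $c_0$ to normalize $f$; this choice does not depend on the heights. For $\alpha=0$, replace $\bigcup_kZ_k$ by its closure, which changes $f$ only on $\{x_2=0\}$.

**Lemma 5.1.** *The density (6) satisfies Assumption 2.1.*

The proof is in Appendix A.4. It uses the fact that a uniformly bi-Lipschitz shear straightens each ribbon.

Three mass identities will let us use equal target masses.

1. For $0\le l<n$, the part of $Z_k$ with $l\le\xi\le l+1$ has mass $2r^{2+\alpha}=2/k$. The symmetry $(\xi,\zeta)\mapsto(2l+1-\xi,-\zeta)$ shows that its parts above and below $\zeta=0$ each have mass $1/k$.
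2. The tip $Z_k\cap\{\xi\ge n\}$ lies in $\zeta\ge1$. Its mass multiplied by $k$ depends only on $\alpha$ and $b$, and increases continuously by $2$ as $b$ runs through $[1,2]$. Fix $b$ so that this number is an integer.
3. Moving the heights does not change the ribbons' contribution to $\mu\{x_2\ge t_k\}$. Over the allowed range of $t_k$, the contribution of $c_0f_0$ changes continuously by at least $r\ge1/k$. Fix $t_k$ so that $k\mu\{x_2\ge t_k\}$ is an integer.

### 5.2 The sites

Fix $k$. Put $\Lambda(\xi)=\frac r{2n}\sum_{l=1}^{n-1}(\xi-l)_+$, so that $0\le\Lambda\le1$ on $\Omega$. For $s_\pm\in[4,6]$, consider the convex envelope
$$\phi=r\max\{\Lambda(\xi)+|\zeta|,\ 2\zeta-s_+,\ -2\zeta-s_-\}.$$
Its slopes in $x$ are $\frac{lr}{2n}e_1\pm e_2$, for $0\le l<n$, and $\pm2e_2$. Its cells are the two outer cells $\{\pm\zeta\ge s_\pm+\Lambda\}$ and the cells
$$C_l^\pm=\{l\le\xi\le l+1,\ 0\le\pm\zeta\le s_\pm+\Lambda\}.$$
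The left constraint on $\xi$ is omitted for $l=0$, and the right one for $l=n-1$.

The interfaces of the outer cells miss all ribbons. Varying $s_\pm$ changes their masses continuously by at least $r$, so we can make both masses multiples of $1/k$. By identities 1 and 2, $C_l^\pm$ has mass exactly $1/k$ for $1\le l\le n-2$, and the masses of $C_{n-1}^\pm$ are multiples of $1/k$. Identity 3 then gives the same conclusion for $C_0^\pm$. All these masses are positive.

Replace each site whose cell has mass $j/k$, with $j\ge2$, by $j$ distinct sites within distance $\eta$ of it. Leave the other sites unchanged. There are now exactly $k$ sites, each with a *parent* in the original diagram. Give each mass $1/k$.

As $\eta\to0$, the optimal potentials converge to the parents' intercepts, up to a common constant. To see this, note that they are bounded after centering. Potentials of sites with the same parent differ by $O(\eta)$, because their cells are nonempty. Any subsequential limit therefore defines a potential for the parent sites. Dominated convergence shows that it has the original cell masses, and uniqueness in Theorem 3.2 identifies it.

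By compactness, we can fix $\eta$ so small that two properties hold for every $h$ near the new optimum. First, each cell lies within distance $r/2$ of its parent cell. Second, two cells can meet in $\overline{\{f>0\}}$ only if their parents do.

### 5.3 A direction with small curvature

Put $g(j)=(\min\{j,n-j\}-1)_+$. Assign to $C_l^+$ the value of $g$ at the even element of $\{l,l+1\}$, and to $C_l^-$ its value at the odd element. Assign zero to the outer cells. Let $\tilde v\in\mathbb R^k$ inherit these values from the parents. Its nonzero entries all belong to unsplit cells $C_l^\pm$ with $1\le l\le n-2$.

At an integer $\xi=j\in[0,n]$, the ribbon satisfies $(-1)^j\zeta\in[1,3]$. Within the ribbon, $C_l^\pm$ therefore meets only $C_l^\mp$ and a horizontal neighbor with the same assigned value. Hence only the pairs $(C_l^+,C_l^-)$ with $1\le l\le n-2$ contribute to $Q_h(\tilde v)$.

For each such pair, the sites differ by $2e_2$ and the values differ by at most one. Their common face has area at most $2r$, and $f\le2r^\alpha$ on it. Thus
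$$Q_h(\tilde v)\le2nr^{1+\alpha}.$$
We also have $\|\tilde v\|^2\ge cn^3$. At most $2n\le k/2$ entries are nonzero, so centering retains at least half of this squared norm. Let $v$ be the centered and normalized vector. Then
$$Q_h(v)\le\frac{Cr^{1+\alpha}}{n^2}=\frac{Cr^{3+\alpha}}{\rho^2}\le Ck^{-1}r^{1-2\tau}=Ck^{-1-\theta}.$$
This proves Theorem 3.3. □

**Remark 5.2** (Positive densities). For $N=\infty$, the mixtures $(1-\sigma)f+\sigma/|\Omega|$, $0<\sigma\le1/2$, satisfy Assumption 2.1 with uniform constants. This follows from (S2) for $f$ and the inequality $\int|g|\,dx\le C\int\|\nabla g\|\,dx+C\int|g|\,d\mu$. For fixed sites, their optimal potentials tend to $h^*$ as $\sigma\to0$, and the added edge weights are $O(\sigma)$. Thus (2) persists for small $\sigma$. In the linear bound of Anonymous (2026), the ratio $f_{\max}/f_{\min}$ therefore cannot be replaced by a function of upper bounds on $f_{\max}$, $L_f$ and the $L^1$ Poincaré constant.

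## 6 Conclusion and limitations

Under Assumption 2.1, the optimal mass exponent for both the Hessian gap and RSC is $1+\theta$. Under KMT's source assumptions it lies in $[4/3,3/2)$, so the cubic bound improves substantially but cannot become linear. A sufficiently strong Poincaré inequality restores the linear bound without any pointwise lower bound on the density.

Optimality refers to constants that are uniform in the number and positions of sites in a fixed ball. The threshold describes classes of sources, and individual sources beyond it may still satisfy (3). We do not claim that the error bound (4) is optimal. Our constants depend on the dimension and have not been optimized. For other costs we treat only $N=\infty$.

## A COMPLETE PROOFS

### A.1 Proof of Lemma 2.2

Consider the full-dimensional cells of the piecewise affine function $(x,s)\mapsto\phi_{h+su}(x)$ on $\Omega\times[0,1]$. If $u_j>u_i$, the interface between cells $i$ and $j$ is the graph of an affine function $s_{ij}$ over a set $A_{ij}\subset\Omega$. Its gradient has norm $\|y_i-y_j\|/(u_j-u_i)$.

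Almost every vertical line misses the vertical interfaces and all faces of dimension at most $d-1$. Summing the slope jumps along these lines gives
$$\langle p(h+u)-p(h),u\rangle=\sum_{u_j>u_i}(u_j-u_i)\mu(A_{ij}).$$
For all but finitely many $s$, the level set $A_{ij}\cap\{s_{ij}=s\}$ is $F_{ij}(h+su)$. Fubini's theorem therefore gives $\mu(A_{ij})=(u_j-u_i)\int_0^1w_{ij}(h+su)\,ds$. A cell that is not full-dimensional has slices with empty interior for almost every $s$, so it contributes to neither side. □

### A.2 Three geometric lemmas

Fix $h$ throughout this subsection.

**Lemma A.1** (Isoperimetry with a cutoff). *If $p(J)\le1/2$ and $0\le\chi\in C^1(\Omega)$, then*
$$\|\chi\mathbf 1_{W_J}\|_{L^q(\mu)}\le3C_P\Big(\sum_{i\in J,\,j\notin J}\int_{F_{ij}}\chi f+\int_{W_J}\|\nabla\chi\|\,d\mu\Big).$$

*Proof.* Approximate $g=\chi\mathbf 1_{W_J}$ strictly in $BV(\operatorname{int}\Omega)$ by functions in $C^1(\Omega)$. Their variation measures converge narrowly to $|Dg|$. Since $f$ is bounded and upper semicontinuous, (S2), the portmanteau theorem and Fatou's lemma give
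$$\Big\|g-\int g\,d\mu\Big\|_{L^q(\mu)}\le C_P\int f\,d|Dg|.$$
The last integral is the expression in parentheses. Because $g$ vanishes on a set of mass at least $1/2$, we have $\|g\|_q\le3\|g-\int g\,d\mu\|_q$. □

**Lemma A.2** (Total slope jump). *For $g\in[0,\infty)^k$ and Lipschitz $\psi\ge0$,*
$$\sum_{i<j}(g_i+g_j)\|y_i-y_j\|\int_{F_{ij}}\psi\le C\sum_{i<j}|g_i-g_j|\int_{F_{ij}}\psi+C\sum_ig_i\int_{W_i}(\psi+\|\nabla\psi\|)\,dx .$$

*Proof.* Choose a ball $B(x_0,r_\Omega)\subset\Omega$ and put $V_i(x)=y_i-R_Y(x-x_0)/r_\Omega$. By convexity, $V_i$ has nonpositive outward normal component on $\partial\Omega$. The outward normal of $W_i$ on $F_{ij}$ is $n_{ij}=(y_j-y_i)/\|y_j-y_i\|$. The divergence theorem gives
$$\sum_ig_i\int_{W_i}\operatorname{div}(\psi V_i)\,dx\le\sum_{i<j}\int_{F_{ij}}\psi\,\langle g_iV_i-g_jV_j,n_{ij}\rangle .$$
The inner product equals
$$-\tfrac12(g_i+g_j)\|y_i-y_j\|+\tfrac12(g_i-g_j)\langle V_i+V_j,n_{ij}\rangle.$$
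Rearrange, using that $V_i$ and $\operatorname{div}V_i$ are bounded by $C$. □

For an open ball $D$, define
$$\ell_i(D)=\max\{\|y_i-y_j\|:\mathcal H^{d-1}(F_{ij}\cap D)>0\},$$
with value zero if there is no such $j$. The boundary of one cell can meet about $\rho^{1-d}$ disjoint balls of radius $\rho$. The next lemma gains a factor of $\rho$ over this count.

**Lemma A.3** (Counting large jumps). *Let $\mathcal D$ be a finite family of disjoint open balls with radii in $[2\rho,4\rho]$, where $\rho\le1$. For every index set $J$,*
$$\sum_{D\in\mathcal D}\sum_{i\in J}\ell_i(D)\le C\big(|\mathcal D|+|J|\rho^{2-d}\big).$$

*Proof.* For each pair $(i,D)$ with $\ell_i(D)>0$, choose a maximizing index $j$. Choose a point $x_{i,D}\in F_{ij}\cap D$ in no third cell with nonempty interior; almost every point of the face has this property. Finally, choose a signed coordinate vector $e$ with
$$\langle y_j-y_i,e\rangle\ge\|y_j-y_i\|/\sqrt d.$$
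It suffices to treat the pairs with one fixed $e$. Let $\pi$ be the orthogonal projection onto $e^\perp$. Call a pair *covering* if $\pi(D)\subset\pi(W_i)$.

*Covering pairs.* Fix $D$, and let $i\ne i'$ both give covering pairs. Then $\langle y_i,e\rangle\ne\langle y_{i'},e\rangle$. Otherwise a hyperplane parallel to $e$ would separate the two cells, and their projections could not both contain $\pi(D)$.

The cell $W_{i'}$ contains a point $x_{i,D}+te$. Let $j$ be the index chosen for $(i,D)$. If $t=0$, then $i'=j$. Otherwise monotonicity of the subdifferential of $\phi_h$ gives $\langle y_{i'},e\rangle\ge\langle y_j,e\rangle$ when $t>0$, and $\langle y_{i'},e\rangle\le\langle y_i,e\rangle$ when $t<0$. In every case,
$$\langle y_{i'},e\rangle\notin[\langle y_i,e\rangle,\langle y_j,e\rangle).$$
The half-open intervals associated with these pairs are therefore disjoint. Their lengths sum to at most $2R_Y$, so the covering pairs contribute at most $2\sqrt dR_Y$ for each ball.

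*Other pairs.* Fix $i$. Each point $\pi x_{i,D}$ lies within $8\rho$ of the relative boundary of the convex set $\pi(W_i)$. This boundary is the image of an enclosing $(d-2)$-sphere under the nearest-point projection, which is $1$-Lipschitz. Its $8\rho$-neighborhood can thus be covered by $C\rho^{2-d}$ balls of radius $\rho$.

At each chosen point, $W_i$ has an outward unit normal whose $e$-component is at least $1/\sqrt d$. For two chosen points $x,x'$, the two supporting inequalities give
$$|\langle x-x',e\rangle|\le\sqrt d\,\|\pi x-\pi x'\|.$$
Chosen points that project into one ball of radius $\rho$ are consequently within $C\rho$ of each other. The balls $D$ are disjoint, so there are at most $C$ such points. Index $i$ therefore belongs to at most $C\rho^{2-d}$ noncovering pairs, each contributing at most $2R_Y$. □

### A.3 Proof of Proposition 4.1

We may assume $m>0$. Since (S2) weakens as $N$ grows, we may also assume $N\ge N_c$. Then $\tau\le1/2$ and $\theta=(1-2\tau)/(2+\alpha)$.

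For a ball $D=B(x,2\rho)$, choose a smooth cutoff $0\le\chi\le1$ supported in $D$, equal to one on $B(x,\rho)$, with $\|\nabla\chi\|\le2/\rho$. Define
$$a_{ij}=\int_{F_{ij}}\chi f,\qquad P_D(t)=\sum_{u_i>t\ge u_j}a_{ij},\qquad Q_D=\sum_{i<j}\frac{a_{ij}(u_i-u_j)^2}{\|y_i-y_j\|}.$$

**Step 1: selecting balls.** We construct disjoint balls $D$ of radii $2\rho_D\le C$, and numbers $b_D$, such that
$$\sum_Db_D\ge cm,\qquad \mu(W_{S'}\cap D)\le Cb_D,\qquad P_D(t)\ge cb_D/\rho_D\quad(0<t<1). \tag{7}$$
Disjointness will give $Q_h(u)\ge\sum_DQ_D$.

If $N=\infty$, take one ball centered in $\Omega$, with $\rho_D=\operatorname{diam}\Omega$ and $b_D=m$. Then $\chi=1$ on $\Omega$, and Lemma A.1 gives (7).

Suppose $N<\infty$. Put $K'=2\cdot10^NK$ and $\delta=(12C_PK')^{-N}$. Since $N>d$, Lebesgue differentiation gives $\mu(W_S\cap B(x,\rho))/\rho^N\to\infty$ as $\rho\to0$, for $\mu$-almost every $x\in W_S$. For these $x$, let $\rho_x\le\delta^{-1/N}$ be the largest radius at which the ratio equals $\delta$.

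Vitali's lemma provides a countable disjoint family of balls $B(x,2\rho_x)$ whose fivefold enlargements cover these points. Set $b_D=\rho_D^N$. Maximality of the radii gives $m\le10^N\delta\sum_Db_D$.

Discard the balls with $\mu(W_{S'}\cap D)>K'\delta b_D$. They satisfy $\delta\sum b_D\le Km/K'=m/(2\cdot10^N)$, so the remaining balls obey the first two inequalities in (7). On each of them, Lemma A.1 with $J=\{i:u_i>t\}$ gives
$$\delta^{1-1/N}\rho_D^{N-1}\le3C_P\big(P_D(t)+2K'\delta\rho_D^{N-1}\big).$$
By the choice of $\delta$, the last term on the right equals half of the left side. This proves (7).

**Step 2: a bound using Hölder continuity.** Fix a selected ball and write $\rho=\rho_D$, $b=b_D$. Put $r=(b/\rho^{d-1})^{1/(1+\alpha)}$. For finite $N$ we have $r=\rho^{1/\tau}$, and in all cases $r\le C\rho$. We claim that
$$Q_D\ge c\,b\,r/\rho^2. \tag{8}$$

Define the Lipschitz function
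$$f_r(x)=\Big(\inf_{x'\in\Omega}\{f(x')+L_fr^{\alpha-1}\|x-x'\|\}-L_fr^\alpha\Big)_+ .$$
The inequality $t^\alpha\le r^\alpha+r^{\alpha-1}t$ and (S1) give $f_r\le f\le f_r+2L_fr^\alpha$ everywhere. Where $f_r>0$, we have $f>L_fr^\alpha$. Thus $\|\nabla f_r\|\le f/r$ almost everywhere.

Set
$$\Gamma=\sum_{i<j}a_{ij}|u_i^2-u_j^2|,\qquad \Sigma=\sum_{i<j}a_{ij}(u_i^2+u_j^2)\|y_i-y_j\|.$$
Then $\Gamma=\int_0^12tP_D(t)\,dt\ge cb/\rho$, and Cauchy–Schwarz gives $\Gamma^2\le2Q_D\Sigma$.

To bound $\Sigma$, use $f\le f_r+2L_fr^\alpha$ and apply Lemma A.2 twice. First take $g_i=u_i^2$ and $\psi=\chi f_r$, for which $\psi+\|\nabla\psi\|\le Cf\mathbf 1_D/r$. Then take $g_i=1$ and $\psi=\chi$. Together with (7), these give
$$\Sigma\le C(\Gamma+b/r)+Cr^\alpha\rho^{d-1}\le C(\Gamma+b/r).$$
Hence $Q_D\ge c\Gamma^2/(\Gamma+b/r)$. The right side increases with $\Gamma$. Substituting $\Gamma\ge cb/\rho$ and using $r\le C\rho$ proves (8).

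**Step 3: a bound using the number of cells.** Put $\ell(D)=\sum_{i\in S'}\ell_i(D)$, which is positive by (7). We have
$$Q_D=\int_0^1\sum_{u_i>t\ge u_j}a_{ij}\frac{u_i-u_j}{\|y_i-y_j\|}\,dt .$$
Remove from $(0,1)$ the intervals $[u_i-\ell_i(D)/(2\ell(D)),\,u_i]$ for $i\in S'$. Their lengths sum to $1/2$. At every remaining level, each quotient with $a_{ij}>0$ is at least $1/(2\ell(D))$. By (7),
$$Q_D\ge\frac{c\,b_D}{\rho_D\,\ell(D)}. \tag{9}$$

**Step 4: balancing the bounds.** Put $r_0=\varepsilon^{1/(2+\alpha)}$ and $\rho_0=r_0^\tau\le1$, so that $r_0/\rho_0^2=\varepsilon^\theta$.

If $N=\infty$, then $\ell(D)\le2R_Y|S'|\le Cm/\varepsilon$. Estimates (8) and (9) give
$$Q_h(u)\ge c\max\{m^{1+1/(1+\alpha)},\varepsilon\}\ge c\,r_0m,$$
by considering $m\ge r_0^{1+\alpha}$ and $m<r_0^{1+\alpha}$ separately. This is the claim.

For finite $N$, let $\mathcal D_0$ contain the balls with $\rho_D\ge\rho_0$. For $l\ge1$, let $\mathcal D_l$ contain those with $2^{-l}\rho_0\le\rho_D<2^{1-l}\rho_0$. Each family is finite. By (7), some $l\ge0$ satisfies $\sum_{D\in\mathcal D_l}b_D\ge c2^{-l}m$.

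If $l=0$, sum (8) and use $\rho_D^{1/\tau-2}\ge\rho_0^{1/\tau-2}=\varepsilon^\theta$.

If $l\ge1$, put $\rho=2^{-l}\rho_0$ and $n_l=|\mathcal D_l|\ge c2^{-l}m\rho^{-N}$. Estimate (9), Cauchy–Schwarz and Lemma A.3 yield
$$Q_h(u)\ge\frac{c\rho^{N-1}n_l^2}{\sum_{D\in\mathcal D_l}\ell(D)}\ge\frac{c\rho^{N-1}n_l^2}{n_l+m\varepsilon^{-1}\rho^{2-d}}\ge cm\min\Big\{\frac{2^{-l}}\rho,\ \frac{4^{-l}\varepsilon}{\rho^{N-d+3}}\Big\}.$$
The first entry is $1/\rho_0\ge\varepsilon^\theta$. Since $\rho_0^{N-d+1}=r_0^{1+\alpha}$, the second is at least $\varepsilon/\rho_0^{N-d+3}=r_0/\rho_0^2=\varepsilon^\theta$. □

### A.4 Proof of Lemma 5.1

The functions $r_k\psi_k$ are $7$-Lipschitz, and the ribbons are disjoint. For $\alpha>0$, their total density is $(1+\alpha)(\sup_k(r_k\psi_k)_+)^\alpha$, which is $\alpha$-Hölder. For $\alpha=0$, $f$ is a positive combination of indicators of two closed sets. This proves (S1).

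**An inequality on convex pieces.** Let $X$ be a convex body and $\sigma=\psi^\alpha dx$ a nonzero finite measure on $X$, with $\psi\ge0$ concave. Write $\bar g$ for the $\sigma$-mean of $g\in C^1(X)$. We claim that
$$\|g-\bar g\|_{L^q(\sigma)}\le C\operatorname{diam}(X)\,\sigma(X)^{-1/N}\int\|\nabla g\|\,d\sigma. \tag{10}$$
By homogeneity, assume $\sigma(X)=1$. Put $G=\|\nabla g\|$ and $A_t(x)=\int G((1-t)x+tx')\,d\sigma(x')$. Concavity and a change of variables give $\|A_t\|_\infty\le t^{-d-\alpha}\|G\|_1$. Exchanging $x$ and $x'$ shows that $\|A_t\|_1=\|A_{1-t}\|_1\le2^{d+\alpha}\|G\|_1$. By interpolation,
$$\|A_t\|_q\le2^{d+\alpha}t^{-(d+\alpha)/N}\|G\|_1.$$
This bound is integrable because $N>d+\alpha$. Since $|g-\bar g|\le\operatorname{diam}(X)\int_0^1A_t\,dt$, we obtain (10).

**The bulk.** Given $g\in C^1(\Omega)$, subtract a constant so that $\int gf_0=0$. Applying (10) on $\Omega\cap\{x_1\le0\}$ gives
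$$\|g\|_{L^q(f_0)}+\int|g|f_0\le C\int\|\nabla g\|f_0. \tag{11}$$

**One ribbon.** Divide $Z_k$ into pieces $P$ by partitioning its last $d-2$ coordinates into congruent cubes of side between $\rho/2$ and $\rho$. For $d=2$ there is one piece. Each piece has $f_k$-mass $m_P\asymp r^{1+\alpha}\rho^{d-1}$. The choice of $\rho$ gives $m_P^{1/N}\asymp\rho$, including when $N=\infty$.

The shear $x_2\mapsto x_2-rz(x_1/r)$ is $C^1$, preserves volume, and is uniformly bi-Lipschitz. It maps $P$ to a box of diameter at most $C\rho$, on which $\psi_k$ is concave. Hence (10) gives
$$\|g-\bar g_P\|_{L^q(P,f_k)}\le C\int_P\|\nabla g\|f_k.$$

Let $A=Z_k\cap\{-\rho/2\le x_1\le-\rho/4\}$. The set $P\cap A$ has $f_k$-mass at least $cm_P$. Averaging $|\bar g_P|\le|g|+|g-\bar g_P|$ over this set yields
$$m_P^{1/q}|\bar g_P|\le\frac C\rho\int_{P\cap A}|g|f_k+C\|g-\bar g_P\|_{L^q(P,f_k)}.$$
Summing over the pieces, we obtain
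$$\|g\|_{L^q(f_k)}\le C\int\|\nabla g\|f_k+\frac C\rho\int_A|g|f_k. \tag{12}$$

**Summing the ribbons.** The set $A$ has thickness $2r$ in direction $e_2$, and $f_k\le2r^\alpha$. On each line in that direction, $|g|\le\int_0^1(|g|+|\partial_2g|)\,dx_2$. On lines meeting $A$, also $f_0\ge(\rho/4)^\alpha$. The last term of (12) is therefore at most
$$C(r/\rho)^{1+\alpha}\int(|g|+\|\nabla g\|)f_0 .$$
Since $r/\rho\le2\sqrt r$, these coefficients are summable over powers of two $k$. Adding (11) and (12) gives $\|g\|_{L^q(\mu)}\le C\int\|\nabla g\|\,d\mu$. Subtracting the $\mu$-mean at most doubles the left side, which proves (S2). □

### A.5 Proof of Proposition 4.3

By the twist condition, the cell boundaries inside $\Omega$ lie in finitely many compact pieces of $C^1$ hypersurfaces. The cells therefore form, up to null sets, a partition into sets of finite perimeter. Redefine $F_{ij}$ as their common reduced boundary in $\operatorname{int}\Omega$. This can only decrease the weights. Almost every interior point of a reduced boundary belongs to exactly one $F_{ij}$ (Ambrosio et al., 2000, Theorem 4.17), so Lemma A.1 is unchanged.

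Put $Y_i=-\nabla c_i$. The outward normal of $W_i$ on $F_{ij}$ is $(Y_j-Y_i)/\|Y_j-Y_i\|$. A bounded Lipschitz domain admits a smooth vector field $V$ whose outward normal component is at least one almost everywhere on the boundary (Grisvard, 1985, Lemma 1.5.1.9). Taking $V_i=Y_i-R_YV$ proves Lemma A.2 with $\|Y_i(x)-Y_j(x)\|$ inside the face integrals.

Make the same replacement in $Q_D$ and $\Sigma$, and use $\ell_i(D)=2R_Y$ in Step 3. The proof for $N=\infty$ in Appendix A.3 then applies, since it does not use Lemma A.3. The deductions in Section 4.2 are valid for any weighted graph, and they give the result. □

## B Further related work

**Poincaré inequalities and transport stability.** Letrouit & Mérigot (2026) glue local variance inequalities on John domains, and also treat densities comparable to a power of the distance to a Lipschitz boundary. They ask whether a Poincaré inequality implies stability of potentials. Corollary 3.4 addresses the specific inequality (3), and its counterexample does not rule out weaker forms of stability. Letrouit & Manole (2026) show that a Poincaré inequality does not imply Lipschitz stability of potentials in $W_2$. That result concerns a different inequality and an unbounded source.

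**Origins of the tools.** KMT introduced the passage from a source Poincaré inequality to a Cheeger estimate on the Laguerre graph. Step 2 of Appendix A.3 is a Cheeger-type argument in which Lemma A.2 replaces the degree bound. Control of the total slope variation of a Lipschitz convex function also underlies Delalande & Mérigot (2023, Proposition 4.1). The dyadic truncation in Proposition 4.2 is Maz'ya's method; see also Bakry et al. (1995). The selection of balls resembles the proof of Gustin's boxing inequality (1960), and (10) follows the usual segment proof of weighted Poincaré inequalities.

**Origins of the example.** Attaching thin sets at all scales is a classical way to build counterexamples to Sobolev inequalities (Maz'ya, 2011). Letrouit & Mérigot (2026, Theorem 1.9) use rooms joined by narrow passages to destroy transport stability. The ribbons of Section 5 preserve the Poincaré inequality, and their small eigenvalue comes from repeated crossings of a single crease.
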